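# Neighborhood selection in social networks with an unknown link function

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how large the blocks of a network must be for the dependence between them to be learned. In the latent variable block model of Wang and Polonik (2017), the within-block edge probabilities are logistic transforms of a Gaussian vector. We allow unknown increasing links, which leaves the conditional independence graph unchanged. Suppose that $n$ networks are observed, with polynomially many known blocks of $m$ node pairs each. Suppose also that the precision matrix has bounded absolute row sums, the links are not nearly constant, and all nonzero partial correlations have size at least $\theta\asymp n^{-a}$, where $0<a<1/2$. We show that the critical $m$ for graph recovery is then of order $1/(\theta\log n)$. The lower bound uses smooth links that converge to the logistic one. For a fixed number of blocks and $m=n^{\nu+o(1)}$ with $1/4<\nu<1/2$, we also find the exact boundary at which an edge of the centered logistic model can be distinguished from an artifact of the links. It is governed by a Sheppard correction of size $4\pi^2/\{3m\log(n/m^{1/4})\}$.

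## 1 Introduction

Random network models often group the nodes into blocks, and they differ in where they allow dependence. The local dependence models of Schweinberger and Handcock (2015) place it inside the blocks. Wang and Polonik (2017) place it between blocks, by making the edge probabilities random.

In their model there are $K$ known blocks. Given $p_1,\dots,p_K$, all node pairs are joined independently, and a pair inside block $k$ is joined with probability $p_k$. Edges between blocks are independent of those within blocks. If each block contains $m$ pairs, the within-block edge counts satisfy
$$
S_k\mid\eta\sim \mathrm{Bin}(m,p_k),\qquad p_k=F_k(\eta_k),\qquad \eta\sim N(0,\Sigma),\tag{1.1}
$$
where $\Sigma$ is a correlation matrix. Wang and Polonik take $F_k(y)=\ell(\mu_k+y)$ with $\ell(y)=1/(1+e^{-y})$. The goal is to recover the zeros of $\Sigma^{-1}$ from $n$ independent networks.

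They apply the neighborhood selection of Meinshausen and Bühlmann (2006) to estimated log-odds, treating the estimation error as matrix uncertainty (Rosenbaum and Tsybakov, 2010). Let the degrees be $O(n^\kappa)$, and let the nonzero partial correlations have size at least $\theta\asymp n^{-(1-\xi)/2}$. Their guarantees require $m\gtrsim n^\nu$, with $\nu>1-\xi+2\kappa$ for Dantzig-type selectors and $\nu>\max\{4-4\xi,\,2-2\xi+2\kappa\}$ for the Lasso.

The conditional independence graph of $(p_1,\dots,p_K)$ is the same for all increasing links. Moreover, the analysis of the Dantzig-type selectors tolerates any change of link that is smaller than the sampling noise. We therefore ask how far the block size condition can be weakened without relying on the exact form of the link.

Under their bound on the row sums of $\Sigma^{-1}$, the exponent can be lowered to $(1-\xi)/2$ and no further. More precisely, for $0<\xi<1$ and links that are not nearly constant, the critical size is $m\asymp1/(\theta\log n)$ (Theorem 3.1). The upper bound needs no smoothness of the links and no bound on the degrees. For fixed $K$ and $1/4<\nu<1/2$, we obtain the exact constant for detecting a single edge of the centered logistic model (Theorem 3.2). The lower bounds do not apply to procedures that are only required to work for an exactly known link.

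In earlier work on Gaussian copula graphical models, unknown margins do not affect the rate. This holds when the $p_k$ themselves are observed (Liu et al., 2012; Xue and Zou, 2012), and also when they are dichotomized (Fan et al., 2017). Our results show that binomial sampling is different, although its law is known.

Two other lines of work are close to ours. Katiyar et al. (2019) and Zahin et al. (2022) show that additive noise of unknown variance can make a Gaussian graph unidentifiable. We show that a deterministic link can imitate such noise, and we determine how much of it. Vinayak et al. (2019) obtain the Wasserstein rate $(m\log n)^{-1/2}$ for a univariate binomial mixing distribution, for $\log n\lesssim m\lesssim n^{2/9-\epsilon}$. That resolution scale underlies our threshold, which is its square. For graph selection, however, the joint law of all blocks must be matched while the latent copula stays exactly Gaussian.

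Section 2 collects notation and basic facts. Section 3 presents the construction, the selector and the main results. All proofs are in the Appendix.

## 2 Some preliminary facts

A *link* is a continuous, strictly increasing map from $\mathbb R$ into $(0,1)$. The counts in (1.1) are sufficient, and $P_{\Sigma,F}$ denotes the law of $n$ independent copies of them. We write $P_{\Sigma,\ell}$ when all links equal $\ell$. Since node pairs can be discarded, increasing $m$ never makes the problem harder. For unequal blocks, the upper bound in Theorem 3.1 therefore applies with the smallest $m$.

Let $D=\Sigma^{-1}=(d_{ab})$, let $E=\{(a,b):a\ne b,\ d_{ab}\ne0\}$, and let $\pi_{ab}=-d_{ab}/\sqrt{d_{aa}d_{bb}}$ be the partial correlation. We write $|\cdot|_\infty$ for the largest absolute entry of a matrix and $\|\cdot\|_\infty$ for its largest absolute row sum. Let $\mathcal S(M)$ be the set of correlation matrices with $\|D\|_\infty\le M$.

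**Fact 2.1.** *If $\Sigma\in\mathcal S(M)$, then $\Sigma\succeq M^{-1}I$. Moreover, $|\sigma_{ab}|\le1-1/M$ and $|d_{ab}|\ge|\pi_{ab}|$ for $a\ne b$.*

Let $H_k$ be the distribution function of $p_k$, and let $C_\rho$ be the bivariate Gaussian copula with correlation $\rho$.

**Fact 2.2.** *For any links, $d_{ab}=0$ if and only if $p_a$ and $p_b$ are independent given the remaining $p_k$. For $j\ne k$,*
$$P(p_j\le x,\ p_k\le y)=C_{\sigma_{jk}}(H_j(x),H_k(y)).$$

**Fact 2.3.** *The function $C_\rho(u,u')$ is smooth on $(-1,1)\times(0,1)^2$, and $\partial_\rho C_\rho>0$ there. At $u=u'=1/2$,*
$$
\partial_\rho C_\rho=\frac1{2\pi\sqrt{1-\rho^2}},\qquad \partial_u^2C_\rho=-\frac{\rho}{\sqrt{1-\rho^2}}.
$$

The first fact follows from $\lambda_{\max}(D)\le M$ and $d_{aa}\ge1$. For the second, see Liu et al. (2009). The third holds because $\partial_\rho C_\rho$ is the bivariate normal density at $(\Phi^{-1}(u),\Phi^{-1}(u'))$, and
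$$\partial_uC_\rho=\Phi\big(\{\Phi^{-1}(u')-\rho\Phi^{-1}(u)\}/\sqrt{1-\rho^2}\big).$$

We use the Fourier transform $\mathcal Ff(\omega)=\int e^{i\omega x}f(x)\,dx$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, uniformly in the variables under discussion.

## 3 Neighborhood selection with unknown links

### 3.1 Controlling the sampling noise

Both upper bounds rest on an almost unbiased estimate of $e^{i\omega p}$. Let $V$ have the Gamma density $y^me^{-y}/m!$, and put
$$
e_\omega(s)=e^{i\omega/2}\,\mathrm E_V\Big[\Big(1+\frac{i\omega}{2V}\Big)^{s}\Big(1-\frac{i\omega}{2V}\Big)^{m-s}\,1\{|V-m|\le m^{2/3}\}\Big].\tag{3.1}
$$

**Lemma 3.1.** *Let $m\ge n^{c}$ for some $c>0$, and let $|\omega|\le2\sqrt{m\log n}$. For large $n$, the integrand in (3.1) has modulus at most $2e^{\omega^2/(8m)}$. If $S\sim\mathrm{Bin}(m,p)$, then $\mathrm Ee_\omega(S)-e^{i\omega p}$ is negligible, uniformly in $p$ and $\omega$.*

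### 3.2 Links that imitate measurement error

Rounding a smoothly distributed variable to a grid of width $h$ acts much like adding independent noise of variance $h^2/12$ (Sheppard, 1898). Our lower bounds use smooth, strictly increasing versions of rounding.

Call $\beta$ a *profile of order $q$ and variance $v>0$* if it has the following properties. It is infinitely differentiable with period one, $\min\beta'>-1$, and the first $q$ moments of $\beta(U)$ agree with those of $N(0,v)$ when $U$ is uniform on $[0,1]$.

**Lemma 3.2.** *Let $m=n^{\nu+o(1)}$ with $0<\nu<1/2$. Suppose that there is a profile of variance $v$ and order $q>1/\nu-1$. Let $t=t_n$ satisfy*
$$
\frac{t\,m\log n}{v}\to\alpha,\qquad 0<\alpha<\frac{16\pi^2}{1-\nu/4}.\tag{3.2}
$$
*Let $\Sigma=\Sigma_n\in\mathcal S(M)$. Let $T$ be diagonal, with a bounded number of entries equal to $t$ and the others zero, and put*
$$\Sigma'=(I-T)^{-1/2}(\Sigma-T)(I-T)^{-1/2}.$$
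*Then there is a prior on smooth links, all satisfying $|\ell^{-1}(F_k(y))-y|\le c\sqrt t+t|y|$ for a constant $c$, such that*
$$\mathrm{TV}\big(P_{\Sigma,\ell},\ \mathrm E_FP_{\Sigma',F}\big)\to0.$$

### 3.3 Edge selection under link uncertainty

We work with the class $\mathcal M_n$ of models that satisfy the following conditions.

**D** *Assumptions on the graph and the links*

1. *Dimensionality:* $K=O(n^\gamma)$ for a fixed $\gamma>0$.
2. *Precision matrix:* $\Sigma\in\mathcal S(M)$ for a fixed $M\ge4$.
3. *Size of partial correlations:* $|\pi_{ab}|\ge\theta$ on $E$, where $\theta=\theta_n\asymp n^{-(1-\xi)/2}$ and $0<\xi<1$.
4. *Spread of the links:* $F_k(1)-F_k(-1)\ge r$ for all $k$, where $r=r_n\in[1/n,\,2/5]$.

Our selector computes a tetrachoric correlation (Pearson, 1900) at many pairs of cut points and takes the median. Let $W$ have density $J(y)\propto\{\sin(y/4)/y\}^4$. Then $\mathrm EW^2<\infty$, and $\mathcal FJ$ vanishes outside $[-1,1]$. With $\Omega^2=\xi m\log n$, define the smoothed indicator
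$$
f_x(p)=P(p+W/\Omega\le x)=f_x(0)-\frac1{2\pi}\int_{-\Omega}^{\Omega}\mathcal FJ(\omega/\Omega)\,e^{-i\omega x}\,\frac{e^{i\omega p}-1}{i\omega}\,d\omega .\tag{3.3}
$$
To obtain $\hat f_x(s)$, replace $e^{i\omega p}$ by $e_\omega(s)$, omit $|\omega|<1/n$ from the integral, and take the real part.

Let $\hat u_k(x)$ and $\hat u_{jk}(x,y)$ be the sample means of $\hat f_x(S_k)$ and $\hat f_x(S_j)\hat f_y(S_k)$. Put
$$
I_k=\{x\in[0,1]:\tfrac1{20}\le\hat u_k(x)\le\tfrac{19}{20}\},
$$
$$
\hat\rho_{jk}(x,y)=\operatorname*{arg\,min}_{|\rho|\le1-1/M}\big|C_\rho(\hat u_j(x),\hat u_k(y))-\hat u_{jk}(x,y)\big|.
$$
Let $\hat\Sigma$ have unit diagonal, and let its $(j,k)$ entry be a median of $\hat\rho_{jk}$ under the uniform distribution on $I_j\times I_k$.

The last step follows Cai et al. (2011). With $\delta=\theta/(5M^2)$, choose a matrix $\hat D$ whose columns have $\ell_1$-norm at most $M$ and which satisfies $|\hat\Sigma\hat D-I|_\infty\le M\delta$. Set
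$$\hat E=\{(a,b):a\ne b,\ |\hat d_{ab}|>\theta/2\}.$$
If some step is undefined, set $\hat E=\emptyset$.

**Theorem 3.1.** *Under assumption D there are positive constants $c_1=c_1(\xi)$ and $c_2=c_2(\xi,M)$ with the following properties.*

*(a) If $m\,\theta\log n\ge c_2/r^2$, then the selector above, computed from $\lceil c_2/(r^2\theta\log n)\rceil$ pairs in each block, satisfies*
$$\sup_{\mathcal M_n}P_{\Sigma,F}(\hat E\ne E)=O\big(\exp(-n^{\xi/7})\big).$$

*(b) If $K\ge3$ and $m\,\theta\log n\le c_1$, then every selector $\tilde E$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M_n}P_{\Sigma,F}(\tilde E\ne E)\ge1/2.$$
*This remains true if the graph has at most three edges, all links but one equal $\ell$, and the remaining link is smooth with $|\ell^{-1}(F_k(y))-y|\le c\sqrt\theta+4\theta|y|$ for a constant $c=c(\xi)$.*

Assumption B1 of Wang and Polonik (2017) implies D.1–D.3, after decreasing $\xi$ slightly if $\xi=1$. It also gives $\max_k|\mu_k|=o(\log n)$. Since $\ell(\mu+1)-\ell(\mu-1)\ge e^{-|\mu|}/6$, condition D.4 holds for large $n$ with $r=n^{-\epsilon}$, for any small $\epsilon>0$. This yields the following improvement of their block size condition.

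**Corollary 3.1.** *Under assumption B1 of Wang and Polonik (2017), with the means known or unknown, consistent selection is possible whenever $m\gtrsim n^\nu$ for some $\nu>(1-\xi)/2$.*

**Remark.** Their analysis of the Dantzig-type selectors uses the link only through an entrywise error bound for the estimated log-odds (their Lemma 3.1 and condition C0). That bound is at least of order $m^{-1/2}$. On $|y|\le\log n$, the links in part (b) move the log-odds by $o(m^{-1/2})$. Hence no argument that uses the link only in this way can lower the exponent below $(1-\xi)/2$, whichever selector it analyzes.

### 3.4 The exact constant

Now suppose that the data come from the centered logistic model. We ask which of its edges can be established without assuming that link. Fix $K$, $M$ and two blocks $a\ne b$, and consider the hypothesis
$$\mathcal H_0:\quad \Sigma\in\mathcal S(M),\quad d_{ab}=0,\quad F_1,\dots,F_K\ \text{arbitrary links}.$$
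The *size* of a test is its largest rejection probability under $\mathcal H_0$. Put
$$\tau_n=\frac{4\pi^2}{3\,m\log(n/m^{1/4})}.$$

**Theorem 3.2.** *Let $K$ be fixed, and let $m=n^{\nu+o(1)}$ with $1/4<\nu<1/2$. Let $\Sigma_n$ be correlation matrices such that*
$$\Sigma_n^{-1}\to D^*,\qquad \|D^*\|_\infty<M,\qquad (\Sigma_n^{-1})_{ab}/\tau_n\to\lambda\in\mathbb R\setminus\{0\}.$$
*Define*
$$A_+=\sum_k\max(d^*_{ak}d^*_{kb},0),\qquad A_-=\sum_k\max(-d^*_{ak}d^*_{kb},0).$$

*(a) If $-A_+<\lambda<A_-$, then the power of any test of $\mathcal H_0$ at $P_{\Sigma_n,\ell}$ is at most its size plus $o(1)$.*

*(b) There is a test, not depending on $(\Sigma_n)$, whose size tends to zero and whose power at $P_{\Sigma_n,\ell}$ tends to one whenever $\lambda\notin[-A_+,A_-]$.*

**Example.** Let $K=3$, and let $\Sigma_n$ converge to the AR(1) matrix $(\rho^{|j-k|})$ with $\rho\ne0$. For $(a,b)=(1,3)$ we have $A_-=0$ and $A_+=\rho^2/(1-\rho^2)^2$. The detection boundary for a positive partial correlation is therefore
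$$\pi_{13}\sim\frac{\rho^2}{1-\rho^2}\cdot\frac{4\pi^2}{3\,m\log(n/m^{1/4})}.$$
A negative partial correlation is detectable at every fixed multiple of $\tau_n$.

**Remark.** The number $\tau_n$ is Sheppard's correction for rounding the log-odds to a grid of width $4\pi\{m\log(n/m^{1/4})\}^{-1/2}$. Part (b) says that no link can hide more attenuation than rounding does. The factor $m^{1/4}$ arises because the phase of the grid can be randomized on about $\sqrt m$ separate intervals. For $\nu\le1/4$, Lemma 3.2 requires the profile to match the fourth Gaussian moment, and we do not determine the constant in that range.

## 4 Appendix: proofs

Throughout, $n$ is large, and $c$ is a positive constant whose value may change from line to line.

### 4.1 Proof of Lemma 3.1

Put $a=|\omega|/2\le\sqrt{m\log n}$. The product in (3.1) has modulus
$$(1+a^2/V^2)^{m/2}\le\exp\{ma^2/(2V^2)\}.$$
For $|V-m|\le m^{2/3}$ this is at most $(1+o(1))e^{\omega^2/(8m)}$, which is the first assertion.

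Next we show that removing the indicator changes $e_\omega(s)$ negligibly. For $V\ge m/2$ the modulus is at most $n^2$, while $P(|V-m|>m^{2/3})\le2e^{-cm^{1/3}}$. Since $a=o(m)$, the range $V<m/2$ contributes at most
$$\frac1{m!}\int_0^{m/2}(y+a)^me^{-y}\,dy\le e^aP(V<m/2+a)\le e^{-cm}.$$

Without the indicator, take the expectation over $S$ first, and use $\mathrm EV^{-j}=(m-j)!/m!$ for $j\le m$. The result is
$$
e^{i\omega/2}\,\mathrm E_V\Big(1+\frac{i\omega(p-1/2)}V\Big)^m=e^{i\omega/2}\sum_{j=0}^m\frac{\{i\omega(p-1/2)\}^j}{j!}.
$$
This differs from $e^{i\omega p}$ by at most $a^{m+1}/(m+1)!$, which is negligible. ∎

### 4.2 Proof of Lemma 3.2

**The prior.** Put $h=\sqrt{t/v}$, so that $mh^2\log n\to\alpha$. By (3.2) we can fix $0<\delta<\nu/2$ with
$$32\pi^2/\alpha>2-\nu/2+\delta.\tag{4.1}$$
Let $\Delta=m^{-1/2}n^\delta$, $\Lambda=(\log n)^{2/3}$ and $N=\lceil2\Lambda/\Delta\rceil$. Then $h/\Delta\to0$ and $\Delta\Lambda\to0$.

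Let $\phi_{-N},\dots,\phi_N$ be independent and uniform on $[0,1)$. Fix a smooth function $g_0$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Set $\vartheta(-N\Delta)=\phi_{-N}$, and for $-N\le l<N$ set
$$\vartheta(x)=\vartheta(l\Delta)+\operatorname{frac}(\phi_{l+1}-\phi_l)\,g_0(x/\Delta-l),\qquad l\Delta\le x\le(l+1)\Delta .$$
Extend $\vartheta$ by constants outside $[-N\Delta,N\Delta]$. This random phase has three properties.

1. Its derivatives satisfy $|\vartheta^{(j)}|\le c_j\Delta^{-j}$ for $j\ge1$.
2. For each $x$, $\vartheta(x)$ is uniform modulo one, because a common rotation of the $\phi_l$ rotates $\vartheta$.
3. Within $[-2\Lambda,2\Lambda]$, changing $\phi_l$ alters $\vartheta$ modulo one only on $[(l-1)\Delta,(l+1)\Delta]$.

Define
$$G(x)=x+h\,\beta\big(x/h+\vartheta(x)\big).$$
Since $\min\beta'>-1$ and $h\vartheta'\to0$ uniformly, $G'$ is bounded between positive constants. For each block with $T_{kk}=t$, draw an independent copy $G_k$ and put
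$$F_k(y)=\ell\big(G_k^{-1}(\sqrt{1-t}\,y)\big).$$
For the other blocks put $F_k=\ell$. These links satisfy the stated bound.

**Reduction to one block.** Let $\varsigma^2=1/(2M)$, let $\zeta\sim N(0,\Sigma-T-\varsigma^2I)$, and let the $Z_k$ be independent standard normal variables. In a perturbed block, the log-odds can be represented as
$$
\zeta_k+\sqrt{\varsigma^2+t}\,Z_k\ \text{ under }P_{\Sigma,\ell},\qquad G_k^{-1}(\zeta_k+\varsigma Z_k)\ \text{ under }P_{\Sigma',F}.\tag{4.2}
$$
In the other blocks they equal $\zeta_k+\varsigma Z_k$ in both models.

Revealing the $n$ copies of $\zeta$ can only increase total variation. Given these copies, the blocks are independent, also after mixing over the prior. We may therefore replace the perturbed blocks one at a time. It suffices to compare the laws of $n$ pairs $(\zeta,S)$ for a single block, where $\zeta$ is now a centered normal variable of variance at most one.

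Let $P_\vartheta$ be the law of one pair under the second model in (4.2), for a given phase. We compare both models with an intermediate law $P_0$, under which the log-odds are $\zeta+\varsigma Z-h\beta(U)$, with $U$ independent and uniform.

**Comparison with the logistic model.** This is the usual moment matching bound (see Wu and Yang, 2020). Put $\sigma^2=\varsigma^2+t$ and $Y=\varsigma Z-h\beta(U)$. The Hermite polynomials satisfy $\mathrm{He}_j(y)=\mathrm E(y+iZ)^j$, so
$$\mathrm E\,\mathrm{He}_j(Y/\sigma)=(h/\sigma)^j\,\mathrm E\big(-\beta(U)+i\sqrt v\,Z\big)^j.$$
This vanishes for $1\le j\le q$, and its modulus is always at most $(ch)^j\sqrt{j!}$. By Parseval's identity,
$$\chi^2\big(\mathrm{Law}(Y)\,\|\,N(0,\sigma^2)\big)\le\sum_{j>q}(ch)^{2j}=O(h^{2q+2})=o(1/n),$$
because $(q+1)\nu>1$. Hence $P_0^{\otimes n}$ is within $o(1)$ of the logistic model in total variation.

**Comparison with the mixture.** Write
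$$b_s(x)=\binom ms\ell(x)^s(1-\ell(x))^{m-s},\qquad x_s=\ell^{-1}(s/m).$$
Call $(\zeta,s)$ *central* if $|\zeta|\le\Lambda/2$ and $|x_s|\le\Lambda$.

On $[-2\Lambda,2\Lambda]$ we have $\ell'\ge n^{-o(1)}$. The log-odds exceed $3\Lambda/4$ in modulus only with negligible probability. By Hoeffding's inequality, noncentral pairs thus have negligible probability under $P_0$ and under every $P_\vartheta$. Hoeffding's inequality also gives, for $|x_s|\le\Lambda$,
$$\sup_{|x-x_s|\ge\Delta}b_s(x)\quad\text{and}\quad\int_{|x-x_s|\ge\Delta}b_s(x)\,dx\quad\text{are negligible}.\tag{4.3}$$
For the integral, combine the first bound with $b_s(x)\le me^{-|x|}$, which holds for $0<s<m$.

**Claim 4.1.** *There is $\varepsilon=n^{-8\pi^2/\alpha+o(1)}$ such that, for all phases and all central pairs,*
$$|P_\vartheta(s\mid\zeta)-P_0(s\mid\zeta)|\le\varepsilon\,P_0(s\mid\zeta)+\text{negligible}.$$

*Proof.* Substituting $p=\ell(x)$ gives
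$$\mathcal Fb_s(\omega)=\binom ms\frac{\Gamma(s+i\omega)\Gamma(m-s-i\omega)}{\Gamma(m)}.$$
Recall that $|\Gamma(s+i\omega)/\Gamma(s)|^2=\prod_{l\ge0}\{1+\omega^2/(s+l)^2\}^{-1}$. Since $y\mapsto\log(1+\omega^2/y^2)$ is convex on $(0,\infty)$,
$$
\frac{|\mathcal Fb_s(\omega)|}{\mathcal Fb_s(0)}\le\prod_{l\ge0}\Big(1+\frac{\omega^2}{(m/2+l)^2}\Big)^{-1}.\tag{4.4}
$$
The right side decreases in $|\omega|$. For $\omega=o(m)$ it equals $\exp\{-(2+o(1))\omega^2/m\}$. As $\sqrt m=o(1/h)$, it is at most $n^{-8\pi^2/\alpha+o(1)}$ whenever $|\omega|\ge2\pi/h-\sqrt m$.

Let $\varphi_\varsigma$ be the $N(0,\varsigma^2)$ density. Under $P_\vartheta$, the conditional density of the log-odds is $B(x,\,x/h+\vartheta(x))$, where
$$B(x,u)=\varphi_\varsigma\big(x-\zeta+h\beta(u)\big)\,\big\{1+\beta'(u)(1+h\vartheta'(x))\big\}.$$
Expand $B(x,u)=\sum_jB_j(x)e^{2\pi iju}$. The term containing $\beta'(u)$ is the $u$-derivative of a periodic function. Hence $B_0$ is exactly the conditional density under $P_0$.

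Fix a smooth cutoff $g_1$ with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$a_j(x)=g_1\big((x-x_s)/\Delta\big)\,B_j(x)\,e^{2\pi ij\vartheta(x)}.$$
By (4.3), up to a negligible error,
$$
P_\vartheta(s\mid\zeta)-P_0(s\mid\zeta)=\sum_{j\ne0}\int b_s(x)a_j(x)e^{2\pi ijx/h}dx
=\sum_{j\ne0}\frac1{2\pi}\int\mathcal Fa_j(\omega)\,\mathcal Fb_s\Big(\frac{2\pi j}h-\omega\Big)d\omega .\tag{4.5}
$$

Let $z=\varphi_\varsigma(x_s-\zeta)$. For $|x-x_s|\le2\Delta$, the value of $\varphi_\varsigma$ at $x-\zeta+h\beta(u)$ is $(1+o(1))z$, and its $l$-th derivative there is $O(\Lambda^lz)$. Integrating by parts in $u$ gives arbitrary polynomial decay in $j$. Therefore, for every $l\ge0$,
$$|a_j^{(l)}|\le c_l\,z\,j^{-2}\Delta^{-l},\qquad|\mathcal Fa_j(\omega)|\le c_l\,z\,j^{-2}\Delta(1+\Delta|\omega|)^{-l}.$$
In particular $\int|\mathcal Fa_j|\le czj^{-2}$. Since $\Delta\sqrt m=n^\delta$, the part of this integral over $|\omega|>\sqrt m$ is a negligible multiple of $zj^{-2}$.

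By (4.4), the modulus of (4.5) is thus at most $n^{-8\pi^2/\alpha+o(1)}\,z\,\mathcal Fb_s(0)$. Finally, (4.3) shows that $z\,\mathcal Fb_s(0)\le2P_0(s\mid\zeta)$ up to a negligible error. ∎

We finish with the second moment method for mixtures (Ingster and Suslina, 2003). Call a pair *regular* if it is central and $P_0(s\mid\zeta)\ge n^{-3}$. Irregular pairs have probability $o(1/n)$ under $P_0$. By Claim 4.1, the same holds uniformly under $P_\vartheta$. Put
$$\psi_\vartheta(\zeta,s)=\Big(\frac{P_\vartheta(s\mid\zeta)}{P_0(s\mid\zeta)}-1\Big)1\{(\zeta,s)\text{ is regular}\}.$$
Then $|\psi_\vartheta|\le2\varepsilon$ and $\mathrm E_0\psi_\vartheta=o(1/n)$, uniformly in $\vartheta$.

Under $P_\vartheta$, the conditional distribution function of the log-odds is $\Phi((G(x)-\zeta)/\varsigma)$. By property 2, its average over $\vartheta$ is the conditional distribution function under $P_0$. Hence $\mathrm E_\vartheta\psi_\vartheta=0$ pointwise.

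Let $L_n=\mathrm E_\vartheta\prod_{i\le n}\{1+\psi_\vartheta(\zeta^{(i)},S^{(i)})\}$, and let $\vartheta'$ be an independent copy of $\vartheta$. Then
$$\mathrm E_0L_n\to1,\qquad \mathrm E_0L_n^2\le(1+o(1))\,\mathrm E_{\vartheta,\vartheta'}e^{nX},\qquad X=\mathrm E_0[\psi_\vartheta\psi_{\vartheta'}].$$
Fix $\vartheta'$, so that $X$ is a function of the $\phi_l$ with mean zero. By property 3 and (4.3), changing $\phi_l$ changes $\psi_\vartheta(\zeta,s)$ negligibly unless $|x_s-l\Delta|\le2\Delta$. The central pairs with this property have $P_0$-probability $O(\Delta)$, by (4.3) and because the log-odds have a bounded density. So changing $\phi_l$ changes $X$ by at most $c\varepsilon^2\Delta$.

A centered function $X$ of independent variables with bounded differences $c_l$ satisfies $\mathrm Ee^{nX}\le\exp(n^2\sum_lc_l^2/8)$ (McDiarmid, 1989). Therefore
$$\mathrm Ee^{nX}\le\exp(cn^2\varepsilon^4\Delta\Lambda)=\exp\big(n^{2-32\pi^2/\alpha-\nu/2+\delta+o(1)}\big)\to1$$
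by (4.1). Thus $L_n\to1$ in probability under $P_0^{\otimes n}$.

With probability tending to one, all $n$ pairs are regular. On that event $L_n$ is the likelihood ratio of $\mathrm E_\vartheta P_\vartheta^{\otimes n}$ to $P_0^{\otimes n}$. Hence the total variation distance between these two laws tends to zero. ∎

### 4.3 Proof of Theorem 3.1

**Part (a).** After discarding pairs, $m$ lies between two positive powers of $n$. By Lemma 3.1 and (3.3),
$$|\hat f_x|\le cn^{\xi/8}\log n,\qquad \mathrm E[\hat f_x(S_k)\mid p_k]=f_x(p_k)+O(1/n).$$
Let $W'$ be an independent copy of $W$. For $j\ne k$, put $U_j=H_j(x-W/\Omega)$ and $U_k=H_k(y-W'/\Omega)$. By Fact 2.2,
$$\mathrm Ef_x(p_j)=\mathrm EU_j,\qquad \mathrm E[f_x(p_j)f_y(p_k)]=\mathrm E\,C_{\sigma_{jk}}(U_j,U_k).$$

The counts are conditionally independent, and $\hat f_x$ is Lipschitz in $x$ with a constant polynomial in $n$. Apply Hoeffding's inequality on a polynomially fine grid, and take a union bound. With probability $1-O(\exp(-n^{\xi/7}))$, all $\hat u_j(x)$ and $\hat u_{jk}(x,y)$ with $x,y\in[0,1]$ are within $n^{-1/2+\xi/3}=o(\theta)$ of the two expectations above. We work on this event.

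By the symmetry of $W$, for $x\in[F_j(-1),F_j(1)]$ we have
$$\Phi(-1)/2\le\mathrm EU_j\le1-\Phi(-1)/2 .$$
Since $\Phi(-1)/2>1/20$, the set $I_j$ has Lebesgue measure at least $r$. Conversely, $\mathrm EU_j\in[1/25,24/25]$ for all $x\in I_j$.

Expand $C_\rho$ to first order around a point of $[1/25,24/25]^2$, with $|\rho|\le1-1/M$. The remainder is bounded by a constant times the squared distance on all of $[0,1]^2$, because $C_\rho$ is bounded and is smooth in the interior. On the same set of points, $\partial_\rho C_\rho$ is bounded away from zero. Hence, on $I_j\times I_k$,
$$|\hat\rho_{jk}(x,y)-\sigma_{jk}|\le c\,(\operatorname{Var}U_j+\operatorname{Var}U_k)+o(\theta),\tag{4.6}$$
where $c$ depends only on $M$.

Consider the maximal function
$$H_j^*(x)=\sup_{z>0}\frac{H_j(x+z)-H_j(x-z)}{2z}.$$
It bounds the variance by
$$\operatorname{Var}U_j\le\mathrm E\{U_j-H_j(x)\}^2\le4H_j^*(x)^2\,\mathrm EW^2/\Omega^2.$$
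The Hardy–Littlewood inequality for a probability measure states that $\{H_j^*>z\}$ has Lebesgue measure at most $3/z$. Taking $z=30/r$ excludes at most one tenth of $I_j$. Thus (4.6) is at most $c/(r\Omega)^2+o(\theta)$ on at least $81\%$ of $I_j\times I_k$. The median obeys the same bound, so
$$|\hat\Sigma-\Sigma|_\infty\le\frac{c}{\xi r^2m\log n}+o(\theta)\le\delta$$
when $c_2$ is large enough.

It follows that $D$ satisfies the constraints defining $\hat D$. Any $\hat D$ that satisfies them has $|\Sigma\hat D-I|_\infty\le2M\delta$. Therefore
$$|\hat D-D|_\infty=|D(\Sigma\hat D-I)|_\infty\le2M^2\delta=2\theta/5 .$$
By Fact 2.1, $\hat E=E$.

**Part (b).** We first show that profiles of every order $q$ exist. Gauss–Hermite quadrature provides distinct nodes $z_0,\dots,z_q$ and positive weights that reproduce the moments of $N(0,1)$ up to order $q$.

Take a smooth periodic function that visits these nodes cyclically and stays at $z_i$ for time $w_i$. Let the transitions have fixed shapes, rescaled to total duration $\epsilon$. The occupation measure of one period is $\sum_iw_i\delta_{z_i}+\epsilon\varrho$, for a fixed probability measure $\varrho$. Matching the moments of orders $0,\dots,q$ is a Vandermonde system for the $w_i$, in which the equation of order zero makes the period one. As $\epsilon\to0$, the solution tends to the quadrature weights, so it is positive for small $\epsilon$. A small positive multiple of the resulting function is a profile.

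Let $\nu=(1-\xi)/2$. Fix a profile of order $q>1/\nu-1$, and let $c_1$ be its variance $v$. It suffices to treat $m=\lfloor v/(\theta\log n)\rfloor$. Then $t=4\theta$ satisfies (3.2) with $\alpha=4$.

Let $T$ have the single nonzero entry $T_{22}=t$. Let $\Sigma$ be the correlation matrix with
$$\sigma_{12}=\sigma_{23}=\tfrac12\sqrt{1-t},\qquad\sigma_{13}=\tfrac14,$$
and with all other correlations zero. On the first three blocks, $\Sigma'$ is then the AR(1) matrix with parameter $1/2$, so its graph is a path. The graph of $\Sigma$ is a triangle, because
$$\pi_{13}=t/(3+t)\ge\theta.$$

For both matrices, $\pi_{12}$ and $\pi_{23}$ tend to $1/\sqrt5$, and $\|D\|_\infty$ tends to $3$. For the links of Lemma 3.2, $F_k(1)-F_k(-1)$ tends to $\ell(1)-\ell(-1)>2/5$. So all these models belong to $\mathcal M_n$. By Lemma 3.2, the error probabilities of any selector under $P_{\Sigma,\ell}$ and under $\mathrm E_FP_{\Sigma',F}$ sum to at least $1-o(1)$. ∎

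### 4.4 Proof of Theorem 3.2(a)

Convolve the sawtooth $\frac12-\operatorname{frac}(u)$ with a narrow, even, smooth probability density, and multiply by a constant slightly below one. The result is odd, and its derivative exceeds $-1$. It is therefore a profile of order $3$, and its variance can be made arbitrarily close to $1/12$. Since $\nu>1/4$, Lemma 3.2 applies to every sequence $t_n$ for which $t_n/\tau_n$ has a limit in $(0,1)$.

Suppose that $0<\lambda<A_-$. Let $T_{kk}=t$ if $d^*_{ak}d^*_{kb}<0$, and let $T_{kk}=0$ otherwise. Uniformly for $0\le t\le\tau_n$,
$$\big((\Sigma_n-T)^{-1}\big)_{ab}=\lambda\tau_n-tA_-+o(\tau_n).$$
By continuity, this entry vanishes at some $t_n\sim(\lambda/A_-)\tau_n$. The corresponding $\Sigma'$ has $d_{ab}=0$ and lies in $\mathcal S(M)$. By Lemma 3.2, $P_{\Sigma_n,\ell}$ is within $o(1)$ in total variation of a mixture of laws from $\mathcal H_0$, which proves the assertion. If $-A_+<\lambda<0$, use the blocks with $d^*_{ak}d^*_{kb}>0$ instead. ∎

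### 4.5 Proof of Theorem 3.2(b)

We first test each margin against the logistic model. We then show that a link which passes can imitate noise of variance at most $(1+o(1))\tau_n$. All estimates are uniform over the links and over $\Sigma\in\mathcal S(M)$. In this subsection,
$$\Omega^2=4m\big\{\log(n/m^{1/4})-\sqrt{\log n}\big\},\qquad h=2\pi/\Omega .$$

Let $H_0$ and $g$ be the distribution function and density of $\ell(Z)$, where $Z$ is standard normal with density $\varphi$. Since $g(\ell(x))=4\varphi(x)\cosh^2(x/2)$, we have $g\le g_*:=4/\sqrt{2\pi}$. Note that
$$2\pi g_*^2h^2/12\sim\tau_n.\tag{4.7}$$

**Testing a margin.** Consider one block, and let $\mathrm E_0$ refer to the link $\ell$. Let $d_S$ be the Kolmogorov distance between the law of $S$ and its law under $\ell$. Put $\chi(y)=\mathrm Ee^{iyS}-\mathrm E_0e^{iyS}$, and define
$$\langle\chi_1,\chi_2\rangle=m\operatorname{Re}\int_{|y|\le2\Omega/m}\chi_1\overline{\chi_2}\,dy,\qquad Q=\langle\chi,\chi\rangle,\qquad Q_n=\frac{m^{1/4}\log n}n .$$
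Call the link *close* if $d_S\le2n^{-1/2}\log n$ and $Q\le2Q_n$.

Let $\hat\chi_1,\hat\chi_2$ be the empirical versions of $\chi$ from the two halves of the sample, and put $\hat Q=\langle\hat\chi_1,\hat\chi_2\rangle$. The block *passes* if the empirical Kolmogorov distance is at most $n^{-1/2}\log n$ and $\hat Q\le Q_n$.

**Claim 4.2.** *The link $\ell$ passes with probability tending to one. Links that are not close pass with probability tending to zero, uniformly.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality handles the first condition. We may therefore assume $d_S\le2n^{-1/2}\log n$, which is $o(1/m)$ because $\nu<1/2$. Under $\ell$, each value of $S$ has probability at most $g_*/(m+1)$. Hence $\max_sP(S=s)\le c/m$.

For the inner product above, the covariance operator of the random function $y\mapsto e^{iyS}$ has trace at most $4\Omega$. By Parseval's identity for Fourier series and the bound on $P(S=s)$, its operator norm is $O(1)$. It follows that
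$$\mathrm E\hat Q=Q,\qquad\operatorname{Var}\hat Q\le c\,(\Omega/n^2+Q/n).$$
Since $\sqrt\Omega/n=o(Q_n)$, Chebyshev's inequality completes the proof. ∎

Let $H$ be the distribution function of $p$, and put $R=H-H_0$. Fix a smooth probability density $w_0$ supported in $[-1,1]$, and define
$$w(x)=(\log n)\,w_0\big((x-\tfrac12)\log n\big).$$

**Claim 4.3.** *For a close link,*
$$\int_{|\omega|\le\Omega}|\mathcal FR|^2\le\epsilon_n^2h^2,\qquad\epsilon_n=e^{-\sqrt{\log n}/3}.\tag{4.8}$$
*Moreover, $\int wfR=o(h^2)$ uniformly over functions $f$ with bounded $C^4$-norm near $1/2$.*

*Proof.* Put $y_V(\omega)=2\arctan\{\omega/(2V)\}$. The product in (3.1) equals $\{1-i\omega/(2V)\}^me^{isy_V(\omega)}$. Also $\int e^{i\omega p}\,dR=-i\omega\,\mathcal FR(\omega)$. By Lemma 3.1, for $|\omega|\le\Omega$ and up to a negligible error,
$$|\omega\,\mathcal FR(\omega)|\le2e^{\omega^2/(8m)}\,\mathrm E_V\big[|\chi(y_V(\omega))|\,1\{|V-m|\le m^{2/3}\}\big].\tag{4.9}$$
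On this range of $V$, we have $|y_V(\omega)|\le2|\omega|/m$ and $y_V'(\omega)\ge1/(2m)$.

Summation by parts gives $|\chi(y)|\le m|y|d_S$. Hence
$$|\mathcal FR(\omega)|\le cn^{-1/2}\log n\qquad\text{for }1/n\le|\omega|\le\sqrt m.\tag{4.10}$$
Squaring (4.9), applying Jensen's inequality and changing variables gives
$$\int_{|\omega|\le\Omega}|\omega\,\mathcal FR|^2\le ce^{\Omega^2/(4m)}Q_n=c\,e^{-\sqrt{\log n}}\log n .$$
Since $|\mathcal FR|\le1$ everywhere, the left side of (4.8) is at most
$$\frac2n+\frac{c\sqrt m\log^2n}n+\frac{c\,e^{-\sqrt{\log n}}\log n}m .$$
As $h^2\asymp1/(m\log n)$, this proves (4.8).

Finally, $|\mathcal F(wf)(\omega)|\le c(\log n)^4(1+|\omega|)^{-4}$. Plancherel's identity and (4.10) give
$$\Big|\int wfR\Big|\le c(\log n)^4\big(n^{-1/2}\log n+m^{-3/2}\big)=o(h^2).\qquad∎$$

**Rounding is the worst case.** The next claim is a localized inequality of Bohr–Hörmander type (Hörmander, 1954). Its proof uses an extremal function of Beurling and Vaaler.

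**Claim 4.4.** *For a close link, $\sup_x|R(x)|\to0$ and*
$$\int wR^2\le(1+o(1))\,g_*^2h^2/12 .$$

*Proof.* The function
$$\mathcal V(z)=\Big(\frac{\sin\pi z}\pi\Big)^2\Big\{\sum_{j\ne0}\frac{\operatorname{sign}(j)}{(z-j)^2}+\frac2z\Big\}$$
is odd and entire of exponential type $2\pi$ (Vaaler, 1985). Using $\sum_j(x-j)^{-2}=(\pi/\sin\pi x)^2$, we find for $x>0$ that
$$1-\mathcal V(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big\{\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x\Big\}.$$
The expression in braces is twice the error of the trapezoidal rule for $\int_x^\infty y^{-2}dy$. It is nonnegative by convexity, and it is $O(x^{-3})$ at infinity.

Consequently, $L(x)=\frac12\{|x|-x\mathcal V(x)\}$ is even, continuous, nonnegative and $O(x^{-2})$, and it vanishes on $\mathbb Z$. By the Paley–Wiener–Schwartz theorem, $x\mathcal V(x)$ has spectrum in $[-2\pi,2\pi]$. Hence $\mathcal FL(\omega)=-\omega^{-2}$ for $|\omega|\ge2\pi$. Poisson summation now yields
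$$\int L=2\sum_{j\ge1}(2\pi j)^{-2}=\frac1{12}.$$

Put $L_h(x)=hL(x/h)$ and $R_1=L_h*dR$. Since $dR=dH-g\,dx$ and $dH\ge0$,
$$R_1\ge-g_*h^2/12,\qquad\|R_1\|_1\le h^2/6.\tag{4.11}$$
We have $|\mathcal FL_h|\le h^2/12$ everywhere, and $\mathcal FL_h=-\omega^{-2}$ for $|\omega|\ge\Omega$. So $\mathcal F(R_1')=-\omega^2\,\mathcal FL_h\,\mathcal FR$ agrees with $\mathcal FR$ for $|\omega|\ge\Omega$. By Plancherel's identity and (4.8),
$$\|R_1'-R\|_2\le c\epsilon_nh,\qquad\|R_1\|_2\le ch\|R\|_2.\tag{4.12}$$

The function $R$ is continuous and vanishes outside $(0,1)$. Integration by parts gives
$$\int wR^2=\int wR(R-R_1')-\int w'RR_1+\int wgR_1-\int wR_1\,dH.\tag{4.13}$$
The same identity holds with $w$ replaced by $1$. In that case (4.11) and (4.12) give $\|R\|_2^2\le c\epsilon_nh\|R\|_2+ch^2$, so $\|R\|_2=O(h)$. Because $R(x)+g_*x$ is nondecreasing, $\|R\|_2^2\ge\sup_x|R(x)|^3/(3g_*)$. This proves the first assertion.

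Return to (4.13). The first term is $O(\epsilon_nh^2\log n)$, and the second is $O(h^3\log^2n)$. The third equals $-\int\{L_h*(wg)'\}R$, so it is also $O(h^3\log^2n)$. All three are $o(h^2)$. By (4.11), the last term is at most
$$\frac{g_*h^2}{12}\int w\,dH=\frac{g_*h^2}{12}\Big(\int wg-\int w'R\Big)\le(1+o(1))\frac{g_*^2h^2}{12}.\qquad∎$$

**Estimating the correlations.** Let $f(p)=\int_p^1w$, and put
$$\tilde f(S)=f(\hat p)-\frac{f''(\hat p)\,\hat p(1-\hat p)}{2m},\qquad\hat p=S/m .$$
Then $|\tilde f|\le2$. By Taylor's formula, the conditional bias of $\tilde f(S)$ for $f(p)$ is $O(m^{-3/2}\log^3n)$. Since $n^{-1/2}=o(\tau_n)$, the sample mean of $\tilde f(S_j)\tilde f(S_k)$, for $j\ne k$, equals
$$\iint w(x)w(y)\,C_{\sigma_{jk}}(H_j(x),H_k(y))\,dx\,dy+o_P(\tau_n).\tag{4.14}$$

Define
$$\Psi(\rho)=\iint w(x)w(y)\,C_\rho(H_0(x),H_0(y))\,dx\,dy .$$
Let $\tilde\sigma_{jk}$ be the value of $\rho$ with $|\rho|\le1-1/(2M)$ for which $\Psi(\rho)$ is nearest to that sample mean. Put $\tilde\sigma_{kk}=1$.

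Suppose that all links are close, and set $t_k=2\pi\int w(H_k-H_0)^2$. By Claim 4.4 and (4.7),
$$0\le t_k\le(1+o(1))\tau_n.\tag{4.15}$$
Expand the copula in (4.14) to second order around $(H_0(x),H_0(y))$. The linear terms and the mixed quadratic term integrate to $o(h^2)$ by Claim 4.3. The cubic remainder integrates to $o(h^2)$ by Claim 4.4. The support of $w$ shrinks to $1/2$, and $H_0(1/2)=1/2$. By Fact 2.3, the integral in (4.14) therefore equals
$$\Psi(\rho)-\frac{\rho\,(t_j+t_k)}{4\pi\sqrt{1-\rho^2}}+o(\tau_n),\qquad\rho=\sigma_{jk}.$$
Fact 2.3 also gives $\Psi'(\rho)=(1+o(1))/(2\pi\sqrt{1-\rho^2})$, uniformly on the search interval. Hence
$$\tilde\sigma_{jk}=\sigma_{jk}\{1-(t_j+t_k)/2\}+o_P(\tau_n).$$
With $T=\operatorname{diag}(t_k)$, this reads
$$\tilde\Sigma-T=(I-T)^{1/2}\,\Sigma\,(I-T)^{1/2}+o_P(\tau_n).\tag{4.16}$$

**The test.** Let $\tilde D=\tilde\Sigma^{-1}$, and compute $\tilde A_\pm$ from $\tilde D$ in the same way as $A_\pm$ from $D^*$. Reject $\mathcal H_0$ if all blocks pass, $\tilde\Sigma$ is invertible, and $\tilde d_{ab}/\tau_n$ is at distance more than $\epsilon$ from $[-\tilde A_+,\tilde A_-]$.

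Consider a law in $\mathcal H_0$. If some link is not close, the rejection probability is $o(1)$ by Claim 4.2. If all links are close, invert (4.16). Since $d_{ab}=0$ and $K$ is fixed,
$$\tilde d_{ab}+\sum_kt_k\,\tilde d_{ak}\tilde d_{kb}=o_P(\tau_n).$$
By (4.15), the rejection probability is again $o(1)$. So the size tends to zero for every fixed $\epsilon>0$, and hence also along some sequence $\epsilon\to0$ that decreases slowly enough. We use such a sequence.

Under $P_{\Sigma_n,\ell}$, all blocks pass with probability tending to one, and (4.16) holds with $T=0$. Hence $\tilde d_{ab}/\tau_n\to\lambda$ and $\tilde A_\pm\to A_\pm$ in probability. If $\lambda\notin[-A_+,A_-]$, the power tends to one. ∎
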